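# Nonparametric Factor Analysis without the Grouping

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric factor analysis identifies a latent variable by splitting the observed variables into three conditionally independent groups. The split is assumed to exist, but it is often unknown, and different splits can support different latent variables. We ask how many latent variables one distribution can support in this way. For $m$ observed variables and a latent variable with a fixed number $r$ of states, under the assumptions of Zheng et al. (2025), the largest possible number has exact order $m^{r-1}$, although there are about $3^m$ splits. For $r=2$ it is exactly $m-2$. The main step shows that once one injective group is fixed, the number of candidates is bounded in terms of $r$ alone. We also show that knowing the grouping of $3r-3$ suitably chosen variables restores full identifiability, and that $3r-3$ cannot be lowered. No result needs generic parameters or restricts the dependence inside a group. For a continuous scalar latent variable, the number of candidates can be exponential in $m$.

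## 1 Introduction

Three conditionally independent measurements are a standard route to identifying a hidden variable without parametric assumptions (Kruskal, 1977; Hu, 2008; Hu and Schennach, 2008; Allman et al., 2009). Zheng et al. (2025) use this route for representation learning, where the data are a single vector $X=(X_1,\dots,X_m)$. They assume that its coordinates can be divided into three suitable groups. Their uniqueness proof compares models that use the same division, and a related estimator is run without knowing it (Li et al., 2026). This raises a question: if we know only that a suitable split exists, how much of the latent variable is identified?

Some ambiguity is unavoidable. In a trivalent latent tree, each of the $m-2$ inner nodes separates the leaves into three conditionally independent groups (Chang, 1996). Other distributions could be far more ambiguous, since uniqueness for each split only bounds the number of candidates by $3^m$.

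Existing approaches to an unknown grouping restrict the dependence inside groups, for example to a second latent layer (Jaffe et al., 2016) or to a latent Gaussian model (Lee and Gu, 2026). When all variables are conditionally independent, Gordon and Schulman (2021) show that injectivity is already attained on $r-1$ of them. This fails for dependent variables, because a group can encode the latent state in a parity that no proper subgroup reveals. In quantum theory, Riedel (2017) gives conditions on the overlap of two systems of regions under which the observables recorded on them are compatible. To our knowledge, the number of latent variables across all splits has not been studied.

We determine its order of growth for latent variables with finitely many states. The worst case is $\Theta_r(m^{r-1})$, and this order is attained by a Guttman scale. For the upper bound, we prove that a large family of models sharing one group contains many models whose diagonalizing algebras partly commute. This forces two of the models to coincide. We then determine exactly how many group memberships must be known to remove the ambiguity.

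## 2 Preliminary

Let $X=(X_1,\dots,X_m)$ have law $P$, with each $X_i$ taking values in a Euclidean space. An **$r$-state model** for $P$ is a joint law of $(X,Z)$ with $X\sim P$, $Z\in[r]=\{1,\dots,r\}$, and $p_z=\Pr(Z=z)>0$ for all $z$. Equivalently, it is a decomposition
$$P=f_1+\dots+f_r,\qquad f_z=\Pr(Z=z,\ X\in\cdot\,).$$
Two models are **the same** if they differ by a relabeling of the states. This is the finite form of identifiability up to an invertible map. Throughout, $r\ge2$.

**Technical Notations.** A **split** is an ordered partition $(A,B,C)$ of $[m]$. We write $a_z,b_z,c_z$ for the laws of $X_A,X_B,X_C$ given $Z=z$. Let $\mathrm{Bell}(r)$ be the number of partitions of $[r]$, and put
$$q_r=\mathrm{Bell}(r)^2+1,\qquad K_r=(2rq_r^2)^{2r-1}=2^{O(r^2\log r)}.$$

## 3 Identifiability Theory

We first count the latent variables when nothing is known about the split (Section 3.1). We then consider partial knowledge of the split (Section 3.2).

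### 3.1 The Number of Latent Variables

The following assumptions concern a model together with a split.

**Assumption 1.** $X_A$, $X_B$ and $X_C$ are mutually independent given $Z$.

**Assumption 2.** The laws $a_1,\dots,a_r$ are linearly independent, and so are $b_1,\dots,b_r$.

**Assumption 3.** The laws $c_1,\dots,c_r$ are pairwise distinct.

Assumption 2 says that the operators $L_{X_A|Z}$ and $L_{X_B|Z}$, whose kernels are the conditional densities, are injective. This is the form of the Hu–Schennach conditions used by Deaner (2023). Zheng et al. (2025) use the original form, which asks for slightly more.

**Assumption 4.** $X_A$ takes exactly $r$ values almost surely.

For an $r$-state model satisfying Assumption 1, Assumptions 2 and 4 together are equivalent to their requirement that $L_{X_A|Z}$ and $L_{X_B|X_A}$ be injective. Indeed, $L_{X_B|X_A}=L_{X_B|Z}L_{Z|X_A}$ has rank at most $r$, so its injectivity allows $X_A$ at most $r$ values. Injectivity of $L_{X_A|Z}$ then forces exactly $r$ values and makes $L_{Z|X_A}$ invertible. In that case $L_{X_B|X_A}$ is injective exactly when $L_{X_B|Z}$ is. Their bounded-density assumption is not needed for our upper bounds, and it holds in all our examples.

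For a known split, uniqueness follows from this special case of Kruskal's theorem. It is the only identifiability result that we import.

**Theorem 1** (Kruskal, 1977). *Suppose the vectors $a_1,\dots,a_r$ are linearly independent, $b_1,\dots,b_r$ are linearly independent, and any two of $c_1,\dots,c_r$ are linearly independent. Then every expression of $\sum_z a_z\otimes b_z\otimes c_z$ as a sum of at most $r$ product tensors has the same terms, up to order.*

Let $N(m,r)$ be the maximum, over all laws $P$ of $m$ variables, of the number of different $r$-state models that satisfy Assumptions 1–4 for some split. Define $N^+(m,r)\ge N(m,r)$ in the same way using only Assumptions 1–3.

**Theorem 2.** *For $m\ge3r-3$,*
$$\binom{m-2r+2}{r-1}\ \le\ N(m,r)\ \le\ \mathrm{Bell}(r)^2K_r\,m^{r-1}.$$
*In particular, $N(m,r)=\Theta_r(m^{r-1})$.*

The lower bound is proved in Section 4.1 and the upper bound in Appendix A.3. The theorem counts latent variables rather than splits. A single latent variable can have exponentially many valid splits, but the identified set of latent variables always has polynomial size.

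For two states the count is exact, with or without Assumption 4.

**Theorem 3.** *For $m\ge3$, $N(m,2)=N^+(m,2)=m-2$.*

The proof is in Appendix A.5. Thus no distribution has more binary candidates than a latent tree, whatever the dependence inside its groups.

### 3.2 Identifiability from Part of the Split

Suppose that the group $A$ is known, but the division of the other variables between $B$ and $C$ is not. Exponentially many splits remain. The next result, which is the main step toward Theorem 2, bounds the ambiguity independently of $m$.

**Theorem 4.** *Fix $P$ and $A\subset[m]$. At most $K_r$ different $r$-state models satisfy Assumptions 1–3 for a split whose first group is $A$.*

The proof is in Appendix A.2. The bound cannot be replaced by $1$, as Section 4.3 shows. Theorem 4 allows continuous observations. It implies that the order $m^{r-1}$ also holds when Assumption 4 is replaced by $|A|\le r-1$, since the models of Section 4.1 satisfy that condition too.

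Uniqueness is restored by a small amount of information about all three groups.

**Theorem 5.**

*(i) Suppose an $r$-state model satisfies Assumptions 1–3 for $(A,B,C)$. There are nonempty sets $A_0\subset A$, $B_0\subset B$, $C_0\subset C$, each of size at most $r-1$, with the following property. Every model for $P$ with at most $r$ states that satisfies Assumption 1 for a split with $A'\supset A_0$, $B'\supset B_0$, $C'\supset C_0$ is the same model.*

*(ii) The total $3r-3$ is optimal. For every $r$ there is a model satisfying Assumptions 1–4 with the following property. For each of its valid splits and each set $S$ of fewer than $3r-3$ variables, a different $r$-state model for $P$ satisfies Assumptions 1–4 for a split that induces the same partition of $S$.*

Part (i) is proved in Appendix A.4 and part (ii) in Section 4.2. In part (i), the competing model need not satisfy any injectivity condition. The marginal law of the chosen variables may carry no information about $Z$, so the proof integrates the other variables against generic test functions instead of discarding them.

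**Corollary 1.** *For $m\ge r$, $N^+(m,r)\le\big(em/(r-1)\big)^{3r-3}$. With $k=r-1$, both $\log N(m,r)$ and $\log N^+(m,r)$ are $\Theta(k\log(m/k))$, uniformly over $1\le k\le m/4$.*

Selecting the true latent variable therefore takes on the order of $r\log(m/r)$ bits of side information in the worst case. Specifying the split takes on the order of $m$ bits.

## 4 Examples

This section proves the lower bounds by explicit constructions.

### 4.1 A Guttman Scale

Let $T$ be uniform on $\{0,\dots,m\}$ and let $X_j=\mathbf 1\{T\ge j\}$ (Guttman, 1944). Choose cut points
$$2\le t_1<\dots<t_{r-1}\le m-1$$
with consecutive gaps at least $3$. There are $\binom{m-2r+2}{r-1}$ choices. Put $t_0=0$ and $t_r=m+1$, and let $Z=z$ when $t_{z-1}\le T<t_z$.

Let $A$ be the set of cut points and let $I_z=\{j:t_{z-1}<j<t_z\}$. Let $B$ be the union of the $I_z$ with $z$ odd, and $C$ the union of those with $z$ even.

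Given $Z=z$, only the variables in $I_z$ are random, so Assumption 1 holds. The vector $X_A$ is a one-to-one function of $Z$. This gives Assumption 4 and the linear independence of the $a_z$.

Each state $z$ produces a pattern on $I_z$ that no other state produces: all zeros if $z=1$, all ones if $z=r$, and a nonconstant pattern otherwise. Hence every linear relation among the $b_z$ has zero coefficients at odd $z$. The remaining $b_z$ are distinct point masses, so the relation is trivial. The same argument applies to the $c_z$. Thus Assumptions 2 and 3 hold.

Different cut points partition the support of $P$ differently, so they give different models. This proves the lower bounds in Theorems 2 and 3.

### 4.2 A Model That Needs $3r-3$ Memberships

Take $r-1$ blocks, each consisting of three pairs of binary variables. Let $Z$ be uniform on $\{0,\dots,r-1\}$. If $Z=0$, all variables are zero. If $Z=t\ge1$, draw three independent fair bits, copy the $j$-th into both variables of pair $j$ of block $t$, and set all other variables to zero.

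In a valid split, the two variables of a pair stay together, since they are dependent given $Z=t$. Each group must also distinguish state $t$ from state $0$. So each group contains exactly one pair from each block.

Conversely, in every such split each group takes $r$ values, which we call $0,e_1,\dots,e_{r-1}$. Its conditional laws are $\delta_0$ and $(\delta_0+\delta_{e_t})/2$, so Assumptions 1–4 hold.

Let $|S|<3r-3$. Some block $t$ meets $S$ in at most two variables. Number its pairs, and the groups containing them, so that pair 3 avoids $S$ and pair 1 contains a variable $v\notin S$. Move pair 3 to group 2 and move $v$ to group 3. The partition of $S$ is unchanged.

Put $Z'=0$ if $Z=t$ and pair 1 is zero, and put $Z'=Z$ otherwise. Given $Z'=0$ or $Z'=t$, only pairs 2 and 3 of block $t$ are random, and they now share a group. In every other state, block $t$ is constant. Hence Assumption 1 holds for the new split.

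Groups 1 and 3 still take $r$ values. Their conditional laws are
$$\delta_0,\qquad \delta_{e_t},\qquad (\delta_0+\delta_{e_u})/2\quad(u\ne0,t).$$
Let $\nu$ be uniform on the four values of pairs 2 and 3. The conditional laws of group 2 are
$$(2\delta_0+\nu)/3,\qquad \nu,\qquad (\delta_0+\delta_{e_u})/2\quad(u\ne0,t).$$
Both families are linearly independent, so Assumptions 1–4 hold with group 1 as $A$. The new model is different because $\Pr(Z'=t)=1/(2r)$. This proves Theorem 5(ii).

### 4.3 Two Latent Variables with a Common Group

The next example uses the identity behind entanglement swapping and the four-qubit error-detecting code.

**Proposition 1.** *There is a strictly positive law of $(X_0,\dots,X_4)$ on $[4]\times\{0,1\}^4$ with two different four-state models satisfying Assumptions 1–4. Their splits are $(\{0\},\{1,2\},\{3,4\})$ and $(\{0\},\{1,3\},\{2,4\})$.*

*Proof.* Let $\sigma_1,\dots,\sigma_4$ be the tensors $e_{00}\pm e_{11}$ and $e_{01}\pm e_{10}$ in $\mathbb R^2\otimes\mathbb R^2$. The tensors $v_z=\sigma_z\otimes\sigma_z$ form an orthogonal basis of
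$$V=\operatorname{span}\{e_{0000}+e_{1111},\ e_{0011}+e_{1100},\ e_{0101}+e_{1010},\ e_{0110}+e_{1001}\}.$$
Exchanging the second and third factors preserves $V$ and gives another orthogonal basis $v'_z$.

Put $\lambda_i=(1,i+1)$ and $\lambda=\lambda_1\otimes\dots\otimes\lambda_4$. All of $\langle v_z,\lambda\rangle$ and $\langle v'_z,\lambda\rangle$ are nonzero. Let $u_z=v_z/\langle v_z,\lambda\rangle$ and define $u'_z$ likewise. The orthogonal projection of $\lambda$ onto $V$ is
$$\tfrac14\sum_z\langle v_z,\lambda\rangle^2u_z=\tfrac14\sum_z\langle v'_z,\lambda\rangle^2u'_z.$$
Hence the simplices with vertices $u_z$ and $u'_z$ have a common interior point in the affine space $\{v\in V:\langle v,\lambda\rangle=1\}$. Choose affinely independent points $w_1,\dots,w_4$ interior to both.

For $\delta>0$ define invertible maps on $\mathbb R^2$ by
$$L_i\xi=\tfrac12\big(\langle\xi,\lambda_i\rangle+\delta\xi_0,\ \langle\xi,\lambda_i\rangle-\delta\xi_0\big),$$
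and let $L=L_1\otimes\dots\otimes L_4$. The entries of each $Lu_z$ and $Lu'_z$ sum to one and tend to $1/16$ as $\delta\to0$. Fix $\delta$ small enough that all of them are positive.

Let $X_0$ be uniform on $[4]$. Given $X_0=y$, let $(X_1,\dots,X_4)$ have law $Lw_y$. Write $w_y=\sum_z\alpha_{yz}u_z$, where $\alpha$ is a positive invertible stochastic matrix. Define $Z$ by $\Pr(X_0=y,Z=z)=\alpha_{yz}/4$, with $(X_1,\dots,X_4)\sim Lu_z$ given $(X_0,Z)=(y,z)$.

Each $Lu_z$ is a product across $\{1,2\}$ and $\{3,4\}$. On either side, its factors are nonzero multiples of the images of the $\sigma_z$ under an invertible map. So Assumptions 1–4 hold. The $u'_z$ give a model $Z'$ for the second split in the same way.

Each $\sigma_z$ has matrix rank two, so $X_1$ and $X_2$ are dependent given $Z$. They are independent given $Z'$. ∎

### 4.4 Continuous Latent Variables

The number of states in Theorem 2 cannot be replaced by the latent dimension.

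**Proposition 2.** *For $m\ge7$, some law of $m$ variables has at least $2^{\lfloor(m-3)/4\rfloor}$ models with a continuous scalar latent variable, no two related by a measurable bijection of the latent variable. Each satisfies Assumptions 1–4 of Zheng et al. (2025) for some split.*

*Proof.* Apply Section 4.1 to $m-3$ variables with $r-1=k=\lfloor(m-3)/4\rfloor$. This gives at least $\binom{2k}{k}\ge2^k$ models.

Independently, let $\Theta$ be uniform on $[0,1)$. Append to the $j$-th group the variable $\Theta+\eta_j \bmod 1$, where $\eta_1,\eta_2,\eta_3$ are independent standard normal variables. Use $Z+\Theta$ as the latent variable.

The groups are conditionally independent, and all densities are bounded. Distinct latent values give distinct laws of the third group. Each required operator is the tensor product of an injective matrix and a circular convolution with no vanishing Fourier coefficient, so it is injective.

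The conditional laws of the original $m-3$ variables given $Z+\Theta$ recover the finite model. Hence no two of these models are related by a bijection. ∎

## 5 Conclusion

When the split is unknown, the three-group assumptions identify an $r$-state latent variable up to a list of worst-case size $\Theta_r(m^{r-1})$. Knowing one injective group bounds the list independently of $m$. Knowing $3r-3$ suitable memberships reduces it to one model, and fewer may not suffice.

Two quantitative questions remain. We have not optimized $K_r$. Without Assumption 4 or a bound on $|A|$, and for $r\ge3$, we only place the exponent of $m$ between $r-1$ and $3r-3$. All results concern the population law.

## A Proofs

### A.1 Redundant Variables

Let $\Phi_i$ be the vector space of bounded measurable functions of $X_i$. We identify a finite signed measure $\mu$ on the variables in $G$ with the multilinear form
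$$\mu(\varphi)=\int\prod_{i\in G}\varphi_i\,d\mu,\qquad \varphi\in\prod_{i\in G}\Phi_i.$$
This form determines $\mu$. Assumption 1 reads $f_z(\varphi)=p_z\,a_z(\varphi_A)\,b_z(\varphi_B)\,c_z(\varphi_C)$.

A *polynomial* on a real vector space is a function that is polynomial on every finite-dimensional subspace. A product of nonzero polynomials is nonzero. A property holds for *generic* $\varphi$ if it holds outside the zero set of a nonzero polynomial. Finitely many generic properties can therefore be met at once. Only test functions are chosen generically, never models.

Let $F$ be a nonzero multilinear map from $\prod_{i\in J}\Phi_i$ to a space of dimension $r$. Given a base point $\varphi$ and a tuple $x\in\prod_{i\in S}\Phi_i$, write $F[x]$ for the value of $F$ with $x$ in the positions $S$ and $\varphi$ elsewhere. For tuples on disjoint sets, write $F[x,y]$ and so on. Define
$$U_\varphi(S)=\operatorname{span}\Big\{F[x]:x\in\prod_{i\in S}\Phi_i\Big\},\qquad d(S)=\max_\varphi\dim U_\varphi(S).$$

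Call $\varphi$ *regular* if $\dim U_\varphi(S)=d(S)$ for every $S\subset J$. Generic points are regular, because each maximal dimension is witnessed by a nonzero minor. Fix a regular $\varphi$ and drop the subscript. Then $\dim U(\varnothing)=1$, and $U(S)$ increases with $S$. Call $i$ *redundant for $S$* if $U(S\cup\{i\})=U(S)$.

The following lemma extends the row-selection argument of Gordon and Schulman (2021) to dependent variables.

**Lemma 1.**

*(a) If $i$ is redundant for $S$, it is redundant for every $S'\supset S$.*

*(b) If every element of $T$ is redundant for $S$, then $U(S\cup T)=U(S)$.*

*(c) For $S\subset G\subset J$ there is $T\subset G\setminus S$ such that $|T|\le r-1$, $U(S\cup T)=U(G)$, and no element of $T$ is redundant for $S$.*

*Proof.* (a) We may assume $i\notin S'$. By regularity, $d(S\cup\{i\})=d(S)$. Let $\psi$ range over the tuples that agree with $\varphi$ outside $S'$. There is a minor $\Delta(\psi)$, nonzero at $\psi=\varphi$, whose nonvanishing implies $\dim U_\psi(S)=d(S)$. Whenever $\Delta(\psi)\ne0$,
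$$U_\psi(S\cup\{i\})=U_\psi(S)\subset U_\varphi(S').$$
Let $\psi^\chi$ be $\psi$ with its $i$-th entry replaced by $\chi$. Let $\ell$ be a linear functional vanishing on $U_\varphi(S')$. The polynomial $\Delta(\psi)\,\ell(F(\psi^\chi))$ is identically zero, so $\ell(F(\psi^\chi))$ is identically zero. The vectors $F(\psi^\chi)$ span $U_\varphi(S'\cup\{i\})$, which proves (a).

(b) Add the elements of $T$ one at a time and apply (a).

(c) Start with $T=\varnothing$. While $U(S\cup T)\ne U(G)$, part (b) gives an element of $G$ that is not redundant for $S\cup T$. Add it to $T$. By (a), it is not redundant for $S$. Each step raises a dimension that lies between $1$ and $r$. ∎

### A.2 Proof of Theorem 4

Suppose that $\mathcal F$ is a family of $K_r$ different models, where model $s$ satisfies Assumptions 1–3 for the split $(A,B^s,C^s)$. We derive a contradiction.

**Step 1: one operator algebra for each model.** Let $J=[m]\setminus A$, and define the signed measure
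$$F(\varphi)=\mathbb E\Big[\mathbf 1\{X_A\in\cdot\,\}\prod_{i\in J}\varphi_i(X_i)\Big].$$
The map $F$ depends only on $P$ and $A$. In model $s$,
$$F(\varphi)=\sum_z p^s_z\,b^s_z(\varphi_{B^s})\,c^s_z(\varphi_{C^s})\,a^s_z.\tag{1}$$
By Assumption 2, the values of $F$ span the $r$-dimensional space $E=\operatorname{span}\{a_z^s\}_z$. So $E$ does not depend on $s$.

Choose a regular $\varphi$ at which every coefficient in (1) is nonzero for every $s$, and put $e=F(\varphi)$. Let $\mathcal D_s$ be the algebra of operators on $E$ that are diagonal in the basis $(a^s_z)_z$. For $u\in E$, let $[u]_s$ be the unique element of $\mathcal D_s$ with $[u]_se=u$. The map $u\mapsto[u]_s$ is linear, and $[u]_sv=[v]_su$.

If $x$ is a tuple on a subset of $B^s$ and $y$ is a tuple on a subset of $C^s$, then (1) gives
$$F[x,y]=\big[F[x]\big]_s\,F[y]=\big[F[y]\big]_s\,F[x].\tag{2}$$
We need three further facts.

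- $U(B^s)=E$, since the $b^s_z$ are linearly independent.
- The operators $[u]_s$ with $u\in U(C^s)$ generate $\mathcal D_s$. Indeed, for $y$ on $C^s$ the eigenvalues of $[F[y]]_s$ are $c_z^s(y)/c_z^s(\varphi_{C^s})$. These separate the states, because distinct probability measures are not proportional.
- $\mathcal D_s$ determines the model. Its eigenlines determine the probability measures $a_z^s$. Their linear independence then determines the second factors in $P=\sum_za^s_z\otimes(p^s_z\,b^s_z\otimes c^s_z)$.

It therefore suffices to find $s\ne t$ with $\mathcal D_s=\mathcal D_t$.

**Step 2: a subfamily with a common core.** We use a density-increment argument of the kind used for sunflowers (Alweiss et al., 2021), with dimension as the measure of progress.

Put $\varepsilon=1/(2rq_r^2)$ and start with $B_*=C_*=\varnothing$. Suppose some $i$ is not redundant for $B_*$ and lies in $B^s$ for at least an $\varepsilon$ fraction of the current family. Then add $i$ to $B_*$ and keep only those models. Do the same for $C_*$ and $C^s$, and continue until neither move is possible.

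Each move raises $\dim U(B_*)$ or $\dim U(C_*)$, so there are at most $2r-2$ moves. The final family has size
$$n\ge\varepsilon^{2r-2}K_r=1/\varepsilon.$$
All its members satisfy $B_*\subset B^s$ and $C_*\subset C^s$.

A variable that is not redundant for $B_*$ lies in $B^s$ for fewer than $\varepsilon n$ members, and likewise for $C_*$. Each variable of $J$ lies in $B^s$ or $C^s$, and $\varepsilon<1/2$. Hence **every variable of $J$ is redundant for $B_*$ or for $C_*$.**

By Lemma 1(c), choose $\beta_s\subset B^s\setminus B_*$ and $\gamma_s\subset C^s\setminus C_*$, each of size at most $r-1$, with
$$U(B_*\cup\beta_s)=E,\qquad U(C_*\cup\gamma_s)=U(C^s).\tag{3}$$
No element of $\beta_s$ is redundant for $B_*$, and no element of $\gamma_s$ is redundant for $C_*$. Each is therefore redundant for the other core, and Lemma 1(b) gives
$$U(C_*\cup\beta_s)=U(C_*),\qquad U(B_*\cup\gamma_s)=U(B_*).\tag{4}$$

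Draw $q_r$ members independently and uniformly. For two of the draws $s,t$, the probability that $s=t$, or $\beta_s\not\subset C^t$, or $\gamma_s\not\subset B^t$ is at most
$$1/n+(2r-2)\varepsilon<2r\varepsilon=q_r^{-2}.$$
A union bound over ordered pairs gives $q_r$ different models such that
$$\beta_s\subset C^t\quad\text{and}\quad\gamma_s\subset B^t\qquad\text{whenever }s\ne t.\tag{5}$$
From now on we use only these models.

**Step 3: a shared partial product.** Put $V_B=U(B_*)$ and $V_C=U(C_*)$. Below, $x,y,\xi,\eta$ denote tuples on $B_*,C_*,\beta_s,\gamma_s$ respectively.

For $u\in V_B$ and $w\in V_C$, define
$$u\circ w=[u]_sw=[w]_su.$$
This does not depend on $s$, because it is bilinear and $F[x]\circ F[y]=F[x,y]$ by (2).

Let $M^s_\xi=[F[\xi]]_s$ and $Q^s_\eta=[F[\eta]]_s$. Let $\mathcal M_s$ and $\mathcal Q_s$ be the unital subalgebras of $\mathcal D_s$ generated by these two families. By (2) and (4),
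$$M^s_\xi F[y]=F[\xi,y]\in V_C,\qquad Q^s_\eta F[x]=F[x,\eta]\in V_B.$$
So $\mathcal M_s$ preserves $V_C$ and $\mathcal Q_s$ preserves $V_B$. Since $\mathcal D_s$ is commutative,
$$M(u\circ w)=u\circ Mw,\qquad Q(u\circ w)=Qu\circ w\qquad(M\in\mathcal M_s,\ Q\in\mathcal Q_s).\tag{6}$$

By (4), $F[\xi]\in V_C$ and $F[\eta]\in V_B$. By (5), we may apply (2) in any model $t\ne s$ to the pairs $(x,\xi)$ and $(\eta,y)$. This gives
$$F[x,\xi]=F[x]\circ F[\xi]=M^s_\xi F[x],\tag{7}$$
$$F[\eta,y]=F[\eta]\circ F[y]=Q^s_\eta F[y].\tag{8}$$
By (3) and (7), both $V_B\circ V_C$ and $\mathcal M_sV_B$ span $E$.

**Step 4: commutation across models.** This step is in the spirit of Riedel (2017). Let $s\ne t$ and let $\xi'$ be a tuple on $\beta_t$. By (5), the sets $\beta_s,\beta_t,C_*$ are disjoint, and $\beta_t\cup C_*\subset C^s$. Applying (2) in model $t$ and then in model $s$ gives
$$M^s_\xi M^t_{\xi'}F[y]=M^s_\xi F[\xi',y]=F[\xi,\xi',y].$$
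The opposite order gives the same vector. So $\mathcal M_s$ and $\mathcal M_t$ commute on $V_C$. By (6), they commute on $V_B\circ V_C$, and hence on $E$.

Likewise, for a tuple $\eta'$ on $\gamma_t$,
$$Q^s_\eta Q^t_{\eta'}F[x]=F[x,\eta,\eta']=Q^t_{\eta'}Q^s_\eta F[x].$$
So $\mathcal Q_s$ and $\mathcal Q_t$ commute on $V_B$, and by (6) on $E$.

**Step 5: two models coincide.** The operators in $\bigcup_s\mathcal M_s$ commute and are diagonalizable over $\mathbb R$. They are therefore diagonal in a common basis. Unital subalgebras of the diagonal $r\times r$ matrices correspond to partitions of $[r]$, so there are at most $\mathrm{Bell}(r)$ different algebras $\mathcal M_s$. The same holds for the $\mathcal Q_s$.

Since $q_r>\mathrm{Bell}(r)^2$, there are $s\ne t$ with $\mathcal M_s=\mathcal M_t$ and $\mathcal Q_s=\mathcal Q_t$. For $w\in V_C$, $u\in V_B$ and $M\in\mathcal M_s=\mathcal M_t$,
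$$[w]_sMu=M(u\circ w)=[w]_tMu.$$
The vectors $Mu$ span $E$, so $[w]_s=[w]_t$. By (8),
$$\big[F[\eta,y]\big]_s=Q^s_\eta\,\big[F[y]\big]_s=Q^s_\eta\,\big[F[y]\big]_t\in\mathcal D_t.$$
By (3) and Step 1, the operators on the left generate $\mathcal D_s$. Thus $\mathcal D_s\subset\mathcal D_t$. Both algebras have dimension $r$, so they are equal, which is the required contradiction. ∎

### A.3 Proof of Theorem 2

The lower bound was proved in Section 4.1. For the upper bound, fix a valid split $(A,B,C)$ for each model.

Select variables of $A$ one at a time, each not almost surely a function of those already selected. Every selection increases the number of joint values. By Assumption 4, the process stops at a nonempty set $A_0$ with $|A_0|\le r-1$. Then $Y=X_{A_0}$ takes $r$ values and determines $X_A$.

Let $D\supset A$ be the set of all variables that are almost surely functions of $Y$. The vectors $X_{B\cap D}$ and $X_{C\cap D}$ induce two partitions of the $r$ values of $Y$. Let $Y_B$ and $Y_C$ be the corresponding cell labels. Classify the models by $A_0$ and these two partitions. There are at most $m^{r-1}\mathrm{Bell}(r)^2$ classes.

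Within one class, the vector
$$X'=\big(Y,\ Y_B,\ Y_C,\ (X_i)_{i\notin D}\big)$$
is a fixed, almost surely one-to-one recoding of $X$. Different models for $X$ therefore give different models for $X'$.

For each model in the class, the groups $Y$, $(Y_B,X_{B\setminus D})$ and $(Y_C,X_{C\setminus D})$ are one-to-one recodings of $X_A$, $X_B$ and $X_C$. They satisfy Assumptions 1–3, and the first group is always $Y$. By Theorem 4, the class contains at most $K_r$ models. ∎

### A.4 Proof of Theorem 5(i) and Corollary 1

Apply Appendix A.1 to the map $\varphi_A\mapsto(a_z(\varphi_A))_z\in\mathbb R^r$. Call $A_0\subset A$ an *anchor set* if $d(A_0)=d(A)$. Define anchor sets of $B$ and $C$ in the same way.

By Lemma 1(c) with $S=\varnothing$, each group has an anchor set of size at most $r-1$. Anchor sets are nonempty, since $d\ge2$ for each whole group. Theorem 5(i) thus follows from the next lemma.

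**Lemma 2.** *The conclusion of Theorem 5(i) holds for any anchor sets $A_0,B_0,C_0$.*

*Proof.* Let $P=\sum_{w=1}^{r'}f'_w$ be the competing model, with $r'\le r$. Fix a generic $\varphi$.

Since $U(A_0)=U(A)$, the forms $x\mapsto a_z[x]$ on $A_0$ satisfy exactly the same linear relations as the measures $a_z$. The same holds for $B$ and $C$. So, for tuples $x,y,v$ on $A_0,B_0,C_0$, the decomposition
$$P[x,y,v]=\sum_zp_z\,a_z[x]\,b_z[y]\,c_z[v]$$
satisfies the hypotheses of Theorem 1.

The competing model writes the same tensor as a sum of $r'\le r$ products, so its terms are the same. Evaluating the terms at $\varphi$ shows that, for each $z$,
$$\prod_{w=1}^{r'}\big(f_z(\varphi)-f'_w(\varphi)\big)=0.$$
This holds for generic $\varphi$, and hence identically. One factor must be the zero polynomial, so $f_z=f'_w$ for some $w$. The $f_z$ are distinct and $r'\le r$, so the two models are the same. ∎

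By Lemma 2, an $r$-state model is determined by a triple of anchor sets. With $k=r-1$, this gives
$$N^+(m,r)\le\Big(\sum_{j\le k}\binom mj\Big)^3\le(em/k)^{3k}.$$
For $k\le m/4$, Section 4.1 gives $N(m,r)\ge\binom{m-2k}{k}\ge(m/(2k))^k$. These two bounds prove Corollary 1. ∎

### A.5 Proof of Theorem 3

The lower bound was proved in Section 4.1. Consider a two-state model $P=f_1+f_2$ satisfying Assumptions 1–3.

Call $i$ *relevant* if $d(\{i\})=2$ for the map $(f_1,f_2)$. At a generic base point, the other two groups contribute only nonzero scalar factors. So $i$ is relevant exactly when $\{i\}$ is an anchor set of its group. In particular, each group contains a relevant variable.

Fix a valid split for each model. Take the smallest relevant index in each of its three groups, and let $k$ be the largest of the three. Then $3\le k\le m$. It suffices to show that two models with the same $k$ are the same.

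Choose a base point $\varphi$ that is generic for both models. We claim that, in either model, an index $i<k$ is relevant exactly when the bilinear form $P[\psi_i,\psi_k]$ has rank two. Write $\ell_z(\psi_k)=f_z[\psi_k]$. The forms $\ell_1,\ell_2$ are linearly independent because $k$ is relevant.

If $i<k$ is relevant, it does not lie in the group of $k$. Therefore
$$P[\psi_i,\psi_k]=\sum_{z=1}^2\frac{f_z[\psi_i]\,\ell_z(\psi_k)}{f_z(\varphi)},$$
which has rank two.

If $i$ is not relevant, then $d(\{i\})=1$, and so
$$f_1[\psi_i,\psi_k]\,\ell_2(\psi_k)=f_2[\psi_i,\psi_k]\,\ell_1(\psi_k).$$
For fixed $\psi_i$, the linear form $f_1[\psi_i,\cdot\,]$ vanishes on $\ker\ell_1\setminus\ker\ell_2$, and hence on $\ker\ell_1$. It therefore equals $h(\psi_i)\ell_1$ for some scalar $h(\psi_i)$. The identity then gives $f_2[\psi_i,\cdot\,]=h(\psi_i)\ell_2$. So $P[\psi_i,\psi_k]$ has rank at most one, which proves the claim.

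The two models thus have the same set $R$ of relevant indices below $k$. In each model, the two groups not containing $k$ divide $R$ into two nonempty parts.

Some pair in $R$ is separated by both divisions. To find one, take $i,j$ separated by the first. If the second does not separate them, take $l$ in its other part. The first division separates $l$ from one of $i,j$, and the second separates it from both.

For such a pair $i,j$, the singletons $\{i\},\{j\},\{k\}$ are anchor sets of the three groups of the first model. They also lie in three different groups of the second. By Lemma 2, the two models are the same. ∎
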